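# Fast $k$-means Seeding at the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Agrawal and Jaiswal recently gave an $O(\rho^{-2}\log k)$-approximate seeding method for $k$-means, designed for data near a low dimensional manifold. Its running time contains a term $k^{1+\rho}$ that comes from nearest neighbor search, and so does the best known general tradeoff, which has ratio $O(1/\rho)$. We replace the factor $k^{\rho}$ by $2^{\rho d}$, where $d$ is the intrinsic dimension. In expected time $\widetilde O(nD+k2^{\rho d})$, our algorithm finds $k$ centers of expected cost $O(1/\rho)\operatorname{opt}_k+O(\nu_d)$. Here $\nu_d$ is the total squared distance from the data to the best set of doubling dimension $d$. That set is unknown, the noise is arbitrary, and $\rho$ need not be constant. Every dataset has $\nu_d\le\operatorname{opt}_k$ at $d=\lceil\log_2k\rceil$, so the general tradeoff is the worst case of our theorem. In near-linear time the ratio is $O(1+d/\log\log n)$. If the optimal costs also follow the quantization scaling law, the ratio does not depend on $d$.

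## 1 Introduction

The input to the $k$-means problem is a dataset $X\subset\mathbb R^D$ of $n$ points and an integer $2\le k<n$. One looks for a set $C$ of at most $k$ centers that minimizes
$$\operatorname{cost}(X,C)=\sum_{x\in X}\operatorname{dist}(x,C)^2 .$$
We write $\operatorname{opt}_k(X)$ for the minimum. The standard initialization is $k$-means++ [AV07], which has expected ratio $O(\log k)$ and takes $O(nkD)$ time. In vector quantization and index construction $k$ is large, so one wants seeding whose dependence on $k$ is additive and close to linear.

**Beyond worst case analysis.** Shah, Agrawal and Jaiswal [SAJ26] study this task under the manifold hypothesis. For parameters $\rho<1$ and $m\in\mathbb N$, their main theorem gives expected cost
$$O(\rho^{-2})\big(\ln k\cdot\operatorname{opt}_k+k^{-\rho m/\beta}\operatorname{opt}_1\big)\quad\text{in time}\quad O(nD)+\widetilde O\big(mD(k\log\eta)^{1+\rho}\big).\tag{1}$$
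Here $\beta=\operatorname{opt}_1/\operatorname{cost}(X,C)$, and $\eta$ is the aspect ratio of the output $C$. We quote the time from their Table 1; their theorem removes the second factor $D$ by a preliminary dimension reduction.

The manifold enters their analysis only through bounds on $\beta$ and $\eta$. The factor $k^\rho$ remains even for data on a curve. Algorithms designed for doubling metrics avoid this factor, but they pay $2^{O(d)}$ or more, and an arbitrarily small perturbation of the data can destroy their hypothesis.

> **Motivating Questions**
> 1. Can the whole tradeoff between time and quality be governed by the intrinsic dimension in place of $\log k$?
> 2. Does this remain possible when the data is only close, on average, to an unknown low dimensional set?

**Contributions.** We answer both questions positively.

1. We prove a tradeoff that improves (1) on every dataset and adapts to the intrinsic dimension.
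2. We construct a sparse graph that preserves distances near a doubling set under arbitrary noise.
3. Under the scaling law studied in [SAJ26], we obtain a constant ratio in near-linear time for every intrinsic dimension.

### 1.1 Our Contributions

Logarithms are in base two, and $d_*=\lceil\log k\rceil$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides a fixed power of $\log(nD)$. We use a real RAM with floor, elementary functions, and uniform, Gaussian and exponential samples.

**Definition 1.** A set $M\subset\mathbb R^D$ has *doubling dimension* $\operatorname{ddim}(M)\le d$ if every bounded $Q\subseteq M$ is a union of at most $2^d$ sets of diameter at most $\operatorname{diam}(Q)/2$. For an integer $d\ge1$, the *residual* of $X$ is
$$\nu_d(X)=\inf\{\operatorname{cost}(X,M):\ \emptyset\ne M\subset\mathbb R^D,\ \operatorname{ddim}(M)\le d\}.$$

The doubling condition passes to subsets, so the infimum may be restricted to $|M|\le n$. Three cases are worth keeping in mind.

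- A manifold covered by $h$ patches, each $L$-bi-Lipschitz to a subset of $\mathbb R^{d_0}$, has doubling dimension $d=O(d_0\log 2L+\log h)$. If $X$ arises by perturbing points of this manifold, then $\nu_d$ is at most the total squared perturbation.
- If some constant-factor solution has centers of doubling dimension $d$, then $\nu_d=O(\operatorname{opt}_k)$, whatever the dimension of $X$.
- Any $k$ points have doubling dimension at most $d_*$. Hence every dataset satisfies
$$\nu_{d_*}(X)\le\operatorname{opt}_k(X).\tag{2}$$

**Theorem 2 (Main Theorem).** *There is an algorithm that, given $X$, $k$ and $T\ge2$, runs in expected time $\widetilde O(nD+kT)$ and returns $C\subseteq X$ with $|C|\le k$ such that, for every integer $d\ge1$,*
$$\mathbf E[\operatorname{cost}(X,C)]\le O\Big(1+\frac d{\log T}\Big)\operatorname{opt}_k(X)+O(\nu_d(X)).$$

The algorithm is given neither $d$ nor a low dimensional set, and its time does not depend on any aspect ratio. Different budgets $T$ give the following.

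- With $T=2^{1+\rho d}$ and $\rho\in(0,1]$, the cost is $O(1/\rho)\operatorname{opt}_k+O(\nu_d)$ in time $\widetilde O(nD+k2^{\rho d})$.
- With $T=2+\log n$, the cost is $O(1+d/\log\log n)\operatorname{opt}_k+O(\nu_d)$ in time $\widetilde O(nD)$, for every $k$.
- With $T=2k^\rho$, inequality (2) gives ratio $O(1/\rho)$ on all datasets in time $\widetilde O(nD+k^{1+\rho})$.

As in (1), the leading term can be made exactly linear at the price of an additive error.

**Corollary 3 (Linear leading term).** *Given also $m\ge1$, one can obtain the bound of Theorem 2, with the additional term $\operatorname{opt}_1(X)/m$, in expected time $O(nD)+\widetilde O(mkD+kT)$.*

To compare with (1), take $T=2k^\rho$ and use $m\log k$ in place of $m$. Considering the cases $m\log k\ge\beta$ and $m\log k<\beta$ shows that
$$\frac{\operatorname{opt}_1}{m\log k}\le\frac{\operatorname{opt}_1}\beta+2k^{-m/\beta}\operatorname{opt}_1 .$$
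The first term on the right is the cost of the output of [SAJ26], and the second is dominated by their additive term. So our additive error is within their guarantee. The ratio falls from $O(\rho^{-2}\log k)$ to $O(\rho^{-1})$, and the product $mD(k\log\eta)^{1+\rho}$ becomes the sum $mkD+k^{1+\rho}$.

For data on a fixed compact manifold, $\nu_d=0$ for a constant $d$. Given any $m\ge\operatorname{opt}_1/\operatorname{opt}_k$, Corollary 3 then yields a constant ratio in time $O(nD)+\widetilde O(mkD)$, with no factor $k^\rho$.

Quantization theory predicts that $\operatorname{opt}_j$ decays like $j^{-\varepsilon}$ with $\varepsilon=2/d$ [Gru04], and [SAJ26] observe such power laws on real datasets. This decay removes the remaining dependence on $d$.

**Corollary 4 (Seeding under the scaling law).** *There is an algorithm that, given only $X$ and $k$, returns at most $k$ centers in expected time $\widetilde O(nD)$ and has the following property. Suppose that $\nu_d(X)\le d\cdot\operatorname{opt}_k(X)$, and that for some $\Gamma\ge1$ and $0<\varepsilon\le2$,*
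$$\operatorname{opt}_j(X)\le\Gamma\,(k/j)^{\varepsilon}\operatorname{opt}_k(X)\qquad(1\le j\le k).$$
*Then the expected ratio is $O(\Gamma d^{\varepsilon/(1+\varepsilon)})$. For $\varepsilon=O(1/d)$ this is $O(\Gamma)$, uniformly in $d$.*

### 1.2 Comparison with prior work

**Speeding up $k$-means++.** Markov chain sampling [BLHK16] and rejection sampling [CLNSS20, SAJ26] imitate the $D^2$ distribution and inherit its factor $\log k$. We select centers with the greedy rule of Mettu and Plaxton [MP03].

**ANNS techniques.** Dupré la Tour and Saulpic [DS24] obtained a constant ratio in almost-linear time. The closest earlier work is that of Jiang, Jin, Lou and Lu [JJLL25], who run local search on a spanner built from locality-sensitive hashing [HIS13]. With the coresets of [DSS24], they obtain ratio $O(1/\rho)$ in time $\widetilde O(nD+k^{1+\rho})$ for constant $\rho$. In our notation this is ratio $O(\log k/\log T)$. We follow their plan of clustering on a sparse graph, and we replace $\log k$ by $d$.

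**Doubling metrics.** If $X$ itself has doubling dimension $d$, then [JJLL25] give a constant ratio with overhead $2^{O(d)}$. Approximation schemes with doubly exponential overhead are known [CFS21]. For $k$-median they extend to the case where only the clients, or only a given list of candidate centers, are doubling [DHPSY26]. These bounds give no tradeoff at overhead $2^{o(d)}$, and they need the doubling set as part of the input. Spanners for general doubling metrics [FN22] have stretch about $d/\log T$ with $\widetilde O(T)$ edges per point, which leads to the square of our ratio. Mou and Wang [MW16] analyze hashing queries on doubling data.

For a concrete separation, take $k=\Theta(n)$ and $\nu_d=O(\operatorname{opt}_k)$. To our knowledge, earlier near-linear algorithms guarantee only a polylogarithmic ratio here. Theorem 2 gives $O(1)$ for $d=O(\log\log n)$, and $O(\log\log n)$ for $d=(\log\log n)^2$.

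**Dimensionality reduction.** A random projection to $O(d)$ dimensions preserves nearest neighbors [IN07] and facility location costs [NSIZ21] in doubling sets. It does not preserve the $k$-means cost, which needs $\Omega(\log k)$ dimensions even for constant $d$ [NSIZ21]. We therefore use many projections, and use them only to propose edges.

| Approach | Time | Guarantee | Requirement |
|---|---|---|---|
| [SAJ26] | $O(nD)+\widetilde O(mD(k\log\eta)^{1+\rho})$ | see (1) | none |
| [JJLL25] with [DSS24] | $\widetilde O(nD+k^{1+\rho})$ | $O(1/\rho)\operatorname{opt}_k$ | constant $\rho$ |
| [JJLL25] | $\widetilde O(2^{O(d)}nD)$ | $O(1)\operatorname{opt}_k$ | $\operatorname{ddim}(X)\le d$ |
| Theorem 2 | $\widetilde O(nD+k2^{\rho d})$ | $O(1/\rho)\operatorname{opt}_k+O(\nu_d)$ | none |
| Theorem 2 | $\widetilde O(nD)$ | $O(1+\frac d{\log\log n})\operatorname{opt}_k+O(\nu_d)$ | none |
| Corollary 3 | $O(nD)+\widetilde O(mkD+k2^{\rho d})$ | $O(1/\rho)\operatorname{opt}_k+O(\nu_d)+\frac{\operatorname{opt}_1}m$ | none |
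| Corollary 4 | $\widetilde O(nD)$ | $O(\Gamma)\operatorname{opt}_k$ | scaling law with $\varepsilon=O(1/d)$, and $\nu_d\le d\operatorname{opt}_k$ |

*Table 1: Time and quality of seeding. Aspect ratio factors in [JJLL25] are omitted.*

## 2 Seeding Algorithm

We build a sparse graph on the data and select centers greedily in its shortest path metric. This is done twice. A cheap first run is used to compress the data to $\widetilde O(k)$ points, and the second run spends the budget $T$ on those points. This section states the components, and the appendices prove them.

Put $N=nD$. *With high probability* (w.h.p.) means with probability $1-O(N^{-7})$. A *weighted dataset* $Y$ has at most $n$ points, possibly coinciding, with weights $w_x\ge1$ of total at most $n^5$. Its costs and residuals are weighted sums.

We first reduce the problem to $O(\log N)$ distance scales. A crude estimate is used for the same purpose in [DSS24].

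**Lemma 5 (Crude solution).** *In time $\widetilde O(|Y|D)$ one can compute a number $g\ge0$ with $\operatorname{opt}_k(Y)\ge g^2/2$, and an assignment of $Y$ to at most $k$ of its points with cost at most $N^7g^2$.*

For $g>0$, set $R_{\min}=g/N^3$. The *scales* are $R_{\min},2R_{\min},4R_{\min},\dots,R_{\max}$. Here $R_{\max}$ is the first of these numbers that is at least $K_1N^4g$, and $K_1$ is a large absolute constant.

Next we need a hash function for the projected points. For displacements of size $1/q$ in each of $\ell$ coordinates, a shifted grid has collision probability $2^{-\Theta(\ell/q)}$. We need $q^2$ in the exponent, with fast evaluation even when $q$ grows.

**Lemma 6 (Rounding).** *Let $2\le\ell\le4d_*$ and $4\le q=O(\log k)$ be integers. There are a random map $\phi:\mathbb R^\ell\to\mathbb Z^\ell$ and an explicit $p\le1$, with $p\ge8^{-\ell}$ and $p\ge q^{-O(1)}2^{-20\ell/q^2}$, such that:*

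1. *$\|\phi(u)-u\|_\infty\le1$ for all $u$.*
2. *$\phi$ can be sampled in time $\widetilde O(k)$ and evaluated in time $O(\ell)$.*
3. *If the pairs $(u_i,v_i)$, $i\le\ell$, are independent of each other and of $\phi$, and $\mathbf E(u_i-v_i)^2\le q^{-2}$, then $\Pr[\phi(u)=\phi(v)]\ge p$.*

> **Algorithm 1: Link$(Y,T)$**, for $Y\subset\mathbb R^{D'}$
>
> 1. Start with the empty graph $H$ on $Y$.
> 2. For $d=1,\dots,2d_*$, set $\ell=2d$ and $q=4+\lceil\sqrt{40\ell/\log T}\,\rceil$, and take $p$ from Lemma 6. For every scale $R$, perform $\lceil80p^{-2}\ln N\rceil$ independent *trials*:
>    - Draw a standard Gaussian matrix $G\in\mathbb R^{\ell\times D'}$ and a map $\phi$.
>    - Group the points into buckets by the value of $\phi(Gx/R)$.
>    - In each bucket, draw a *leader* $z$ with probability proportional to weight.
>    - Join every other point $x$ of the bucket to $z$ by an edge of length $\max(\|x-z\|,R_{\min})$.
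> 3. Return $H$.

Let $\delta(x,y)=\min(\operatorname{dist}_H(x,y),R_{\max})$. This is a metric on $Y$, and we write $\operatorname{cost}_\delta$ for the $k$-means cost in it.

Without noise, the leader of a bucket is likely to be close to a given point in that bucket. This follows from the next lemma, a version of a result of Indyk and Naor [IN07].

**Lemma 7 (Isolation).** *There is an absolute constant $K$ with the following property. Let $M$ be finite with $\operatorname{ddim}(M)\le d$, and fix $s\in M$ and $R>0$. Let $A=G/\sqrt\ell$, where $G$ is standard Gaussian with $\ell=2d$ rows. With probability at least $1-32^{-\ell}$, every $y\in M$ with $\|A(y-s)\|\le4R$ satisfies $\|y-s\|\le KR$.*

With noise, a bucket may be dominated by distant points, and some pairs may never get a short path. The main new step is to charge all such failures to the residual. The charge has a constant coefficient, although a trial succeeds only rarely.

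**Theorem 8 (Distances near a doubling set).** *For $D'=O(\log N)$, Algorithm 1 takes time $\widetilde O((|Y|+k)T)$. Fix $d\le2d_*$ and a finite nonempty $M\subset\mathbb R^{D'}$ with $\operatorname{ddim}(M)\le d$. There are numbers $e_x\ge0$ with $\sum_xw_xe_x^2=O(\operatorname{cost}(Y,M))$ such that w.h.p., for all $x,y\in Y$,*
$$\delta(x,y)\le O\Big(\sqrt{1+d/\log T}\;\|x-y\|+e_x+R_{\min}\Big).$$

Centers are selected by the rule of [MP03]. Fast graph implementations of this rule appear in [DS24, FNRS26]. We include a proof of the weighted version that we need.

**Lemma 9 (Greedy selection).** *In expected time $\widetilde O(|Y|+|E(H)|)$ one can find a nonempty $C\subseteq Y$ with $|C|\le k$ such that w.h.p. $\operatorname{cost}_\delta(Y,C)=O(\operatorname{cost}_\delta(Y,S))$ for every $S\subseteq Y$ with $1\le|S|\le k$.*

> **Algorithm 2: Seed$(Y,k,T)$**
>
> 1. Apply Lemma 5. If $g=0$, return the crude assignment.
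> 2. Apply a Johnson–Lindenstrauss map $J$ into $D'=O(\log N)$ dimensions, and let $H=\text{Link}(JY,T)$.
> 3. Select $C$ by Lemma 9. Let $\sigma(x)$ be a $\delta$-nearest center of $x$.
> 4. Compute the assignment cost $\sum_xw_x\|x-\sigma(x)\|^2$ in $\mathbb R^D$. Return the cheaper of $\sigma$ and the crude assignment, with its centers and its cost $U$.

**Lemma 10.** *Algorithm 2 takes expected time $\widetilde O(|Y|D+(|Y|+k)T)$. For every $d\ge1$,*
$$\mathbf E[U]\le O(1+d/\log T)\operatorname{opt}_k(Y)+O(\nu_d(Y)).$$

The last component is a one-sided form of sensitivity sampling [FL11, BLK18].

**Lemma 11 (Compression).** *Let $X$ be a weighted dataset of total weight $W\le n^3$, and let $m\ge1$. Suppose we have an assignment of $X$ to at most $k$ points of $\mathbb R^D$, with cost $U$. In time $O(|X|D)$ one can draw a weighted dataset $Y\subseteq X$, of total weight at most $(n+1)W$ and expected size $O(mk\log n)$, such that:*

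1. *$\mathbf E[\operatorname{cost}(Y,S)]\le3\operatorname{cost}(X,S)$ for every fixed $S\subset\mathbb R^D$.*
2. *For a random variable $Z$ with $\mathbf E[Z]\le U/m$, every $C\subseteq X$ with $1\le|C|\le k$ satisfies $\operatorname{cost}(X,C)\le9\operatorname{cost}(Y,C)+Z$.*

> **Algorithm 3: IntrinsicSeed$(X,k,T)$**
>
> 1. Run Seed$(X,k,2)$.
> 2. Apply Lemma 11 to its assignment with $m=d_*$, obtaining $Y$.
> 3. Return the centers of Seed$(Y,k,T)$.

## 3 Conclusion, Limitations, Future Directions

The tradeoff between time and quality in $k$-means seeding is controlled by the dimension of any set that fits the data in mean square. The known general tradeoff corresponds to using the optimal centers as that set.

For constant $\rho$ and data with no such structure, we match [JJLL25] up to constant factors and do not improve on it. There is a barrier at that end. With $k=n-1$, the point omitted by an $\alpha$-approximate $C\subset X$ belongs to an $O(\sqrt\alpha)$-approximate closest pair. Ratio $o(1/\rho)$ in time $n^{1+\rho}$, as $\rho\to0$, would therefore improve the order of the hashing exponent [AI06] for closest pair. When $k\le n^{1-\Omega(1)}$, a constant ratio in time $\widetilde O(nD)$ was already known, and our gain lies in the term that depends on $k$.

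Our constants and logarithmic factors are large, and we report no experiments. The doubling dimension of a strongly curved manifold can exceed its topological dimension. It would be useful to require the doubling condition only at scales near the cluster radii.

# Appendix

Appendix A proves the geometric lemma, Appendix B collects notation, and Appendix C analyzes the algorithm.

## A Theoretical Analysis of Random Projections

We use two standard Gaussian bounds. For a fixed $v\ne0$ and $t>0$,
$$\Pr[\|Av\|\ge(1+t)\|v\|]\le e^{-\ell t^2/2},\qquad\Pr[\|Av\|\le t\|v\|]\le(2t)^\ell.\tag{3}$$

**Proof of Lemma 7.** We follow the chaining argument of [IN07].

*Step 1: a small piece stays small.* Let $Q\subseteq M$ have diameter at most $R$, and fix $z\in Q$ and $j\ge1$. Take nested partitions of $Q$ in which level $i\ge0$ has at most $2^{di}$ parts of diameter at most $2^{-i}R$. Choose a representative in each part, using $z$ at level $0$.

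Link each representative at level $i\ge1$ to the representative of its parent. This link has length at most $2^{1-i}R$. By (3), the probability that for some $i$ a level $i$ link is stretched by more than $1+i+j$ is at most
$$\sum_{i\ge1}2^{di}e^{-\ell(i+j)^2/2}\le e^{-\ell j^2/2}\sum_{i\ge1}(2^de^{-2d})^i\le e^{-\ell j^2/2}.$$
Since $Q$ is finite, the parts eventually become singletons. So outside this event, every $y\in Q$ satisfies
$$\|A(y-z)\|\le\sum_{i\ge1}2^{1-i}(1+i+j)R=(2j+6)R.$$

*Step 2: far pieces stay far.* The annulus $\{y\in M:2^jR\le\|y-s\|<2^{j+1}R\}$ splits into at most $2^{d(j+2)}$ pieces of diameter at most $R$. Fix a point $z$ in one piece. By (3), $\|A(z-s)\|>(2j+10)R$ except with probability $((4j+20)2^{-j})^\ell$. If this inequality and the conclusion of Step 1 both hold, then $\|A(y-s)\|>4R$ throughout the piece.

Since $d=\ell/2$, the total failure probability over the annuli with $j\ge j_0$ is at most
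$$\sum_{j\ge j_0}a_j^\ell\le\Big(\sum_{j\ge j_0}a_j\Big)^{\ell},\qquad a_j=2^{(j+2)/2}\big(e^{-j^2/2}+(4j+20)2^{-j}\big).$$
The series $\sum_ja_j$ converges. Choose $j_0\ge1$ so that its tail is at most $1/32$, and set $K=2^{j_0}$. ∎

## B Notation

| Symbol | Meaning |
|---|---|
| $N$, $d_*$ | $nD$ and $\lceil\log k\rceil$ |
| $\nu_d$ | residual with respect to sets of doubling dimension $d$ |
| $w(P)$ | total weight of a set $P$ |
| $\ell$, $q$, $p$ | projection dimension, resolution and collision bound of a trial |
| $R_{\min}$, $R_{\max}$ | smallest and largest scales |
| $H$, $\delta$ | the graph and its truncated shortest path metric |
| $U$ | cost of an explicit assignment |

## C Theoretical Analysis of IntrinsicSeed

### C.1 Preprocessing

**Proof of Lemma 5.** For $s\ge0$, sort the values in each coordinate and cut at every gap larger than $s$. Let $\mathcal P_s$ be the common refinement of these $D$ partitions of $Y$. It can be computed in time $\widetilde O(|Y|D)$. Its parts have diameter at most $ns\sqrt D$, and points in different parts are more than $s$ apart.

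The number of parts is non-increasing in $s$ and changes only at gap lengths. A binary search over $0$ and the gap lengths therefore finds the least $g$ with $|\mathcal P_g|\le k$. Assigning each part of $\mathcal P_g$ to one of its points costs at most $n^5\cdot n^2Dg^2\le N^7g^2$.

For each $0\le s<g$, there are $k+1$ points at pairwise distance more than $s$. In any solution two of them share a nearest center, so $\operatorname{opt}_k(Y)\ge s^2/2$. Let $s$ tend to $g$. ∎

### C.2 Hashing

The construction is a discrete form of the noise-resistant rounding of [KORW08]. As in [KPP26], we work on blocks of coordinates. We make the blocks short enough to tabulate.

**Proof of Lemma 6.** *One coordinate.* For $a\in[j,j+1]$ with $j\in\mathbb Z$, define a distribution $P_a$ on $\mathbb Z$ by
$$P_a(j)=\cos^2\tfrac{\pi(a-j)}2,\qquad P_a(j+1)=\sin^2\tfrac{\pi(a-j)}2 .$$
The curve $a\mapsto\sqrt{P_a}$ is continuous and moves on the unit sphere of $\ell_2(\mathbb Z)$ at speed $\pi/2$. Hence
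$$\gamma(a,a'):=\sum_j\sqrt{P_a(j)P_{a'}(j)}=1-\tfrac12\big\|\sqrt{P_a}-\sqrt{P_{a'}}\big\|^2\ge1-\tfrac{\pi^2}8(a-a')^2.\tag{4}$$

*The map.* Let $t=\max(1,\lfloor\log k/\log4q\rfloor)$. Split the coordinates into $b=\lceil\ell/t\rceil$ blocks of length at most $t$. We have $t\ge\log k/(2\log4q)$ and $\ell\le8\log k$, so $b=O(\log q)$. Also $b\le\ell$. Thus
$$p:=2^{-b}\,2^{-20\ell/q^2}$$
satisfies both stated lower bounds.

The blocks are rounded independently. In a block, draw an independent rate one exponential variable $\xi_e$ for each parity vector $e$. Given $u$, put $\bar u_i=\lfloor qu_i\rfloor/q$, and let $P$ be the product of the distributions $P_{\bar u_i}$ over the block. Output the point $z$ in the support of $P$ that minimizes $\xi_{z\bmod2}/P(z)$. Every output coordinate is $\lfloor u_i\rfloor$ or $\lfloor u_i\rfloor+1$, which proves item 1.

This rule commutes with translations by even integer vectors. It is therefore described by a table with at most $(2q)^t$ entries, each computable in time $O(t2^t)$. Since $(4q)^t\le\max(k,4q)$, item 2 follows.

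*Collisions.* Fix $u$ and $v$, and let $P$ and $Q$ be their distributions in one block. Each support contains at most one point of each parity class. Write $P[e]$ and $Q[e]$ for the masses of class $e$.

A point $z$ in both supports is output for both vectors when, for every other class $e$,
$$\xi_e>\xi_{z\bmod2}\cdot\max\big(P[e]/P(z),\,Q[e]/Q(z)\big).$$
Integrating over $\xi_{z\bmod 2}$ shows that this has probability
$$\Big(\sum_{\text{all }e}\max\Big(\frac{P[e]}{P(z)},\frac{Q[e]}{Q(z)}\Big)\Big)^{-1}\ge\frac{P(z)Q(z)}{P(z)+Q(z)} .$$
By Cauchy–Schwarz, the sum of these terms over $z$ is at least $\frac12\big(\sum_z\sqrt{P(z)Q(z)}\big)^2$. Multiplying over the blocks gives
$$\Pr[\phi(u)=\phi(v)\mid u,v]\ge2^{-b}\prod_{i\le\ell}\gamma(\bar u_i,\bar v_i)^2 .$$

Now $|\bar u_i-\bar v_i|\le|u_i-v_i|+1/q$, so $\mathbf E(\bar u_i-\bar v_i)^2\le4/q^2$. By (4) and Jensen's inequality,
$$\mathbf E\,\gamma(\bar u_i,\bar v_i)^2\ge(1-5/q^2)^2\ge2^{-20/q^2}.$$
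The last step uses $1-x\ge4^{-x}$ on $[0,1/2]$. Independence of the coordinates proves item 3. ∎

### C.3 Analysis of the graph

**Proof of Theorem 8.** A trial takes time $\widetilde O(|Y|+k)$. Since $q^2\ge40\ell/\log T$ and $q=O(\sqrt{\log k})$, we have $p^{-2}\le q^{O(1)}T=\widetilde O(T)$. There are $O(\log^2N)$ pairs $(d,R)$. This proves the time bound.

From now on consider only the trials for the given $d$. For $z\in Y$, fix a nearest point $\hat z\in M$ and put $r_z=\|z-\hat z\|$. In a trial, write $A=G/\sqrt\ell$ and
$$\zeta_z=\max\big(r_z,\ \|A(z-\hat z)\|\big).$$
The law of $\zeta_z$ does not depend on the scale, and $\mathbf E\zeta_z^2\le2r_z^2$.

We use three notions at scale $R$.

- A point $z$ is *clean* in a trial if $\zeta_z\le R$, and *dirty* otherwise.
- A bucket is *polluted* if its clean weight is less than $p$ times its dirty weight.
- A point $x$ is *blocked* at $R$ if, with probability more than $p/2$ in one trial, it is clean and lies in a polluted bucket.

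Being blocked is a deterministic property. Let $R_x$ be the largest scale at which $x$ is blocked, or $0$ if there is none.

*Step 1: charging the blocked points.* In every trial, the clean weight in polluted buckets is at most $p$ times the total dirty weight. Taking expectations,
$$\frac p2\,w(\{x:x\text{ is blocked at }R\})\le p\sum_zw_z\Pr[\zeta_z>R].$$
The factor $p$ cancels. Multiply by $R^2$ and sum over the scales. The scales double, so $\sum_{R<\zeta}R^2\le\frac43\zeta^2$, and we obtain
$$\sum_xw_xR_x^2\le2\sum_zw_z\,\mathbf E\sum_{R<\zeta_z}R^2\le\frac{16}3\sum_zw_zr_z^2 .$$
Hence $e_x:=4r_x+2R_x$ satisfies $\sum_xw_xe_x^2=O(\operatorname{cost}(Y,M))$.

*Step 2: connecting a pair.* Fix $x\ne y$ and let $\Lambda=\max(q\|x-y\|,e_x,R_{\min})$. Since $q^2=O(1+d/\log T)$, it suffices to prove $\delta(x,y)=O(\Lambda)$. This is immediate if $\Lambda>R_{\max}$. Otherwise choose a scale $R\in[\Lambda,2\Lambda)$. In one trial at scale $R$, the following estimates hold.

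1. The points $x$ and $y$ share a bucket with probability at least $p$. This is Lemma 6, since the rows of $G$ are independent and each coordinate of $G(x-y)/R$ has variance at most $q^{-2}$.
2. The point $x$ is dirty with probability at most $e^{-9\ell/2}\le32^{-\ell}$. This follows from (3), since $r_x\le R/4$.
3. The conclusion of Lemma 7 fails for $s=\hat x$ with probability at most $32^{-\ell}$.
4. The point $x$ is clean and in a polluted bucket with probability at most $p/2$, since $R>R_x$.

We have $32^{-\ell}\le p/16$, because $p\ge8^{-\ell}$ and $\ell\ge2$. So with probability at least $p/4$, the first event occurs and the other three do not. The common bucket is then unpolluted, and its leader $z$ is clean with conditional probability at least $p/(1+p)\ge p/2$.

Suppose all this happens. Item 1 of Lemma 6 gives $\|G(x-z)\|_\infty\le2R$, and so $\|A(x-z)\|\le2R$. Both $x$ and $z$ are clean, so $\|A(\hat x-\hat z)\|\le4R$. Lemma 7 gives $\|\hat x-\hat z\|\le KR$. Therefore
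$$\|x-z\|\le(K+2)R,\qquad\|y-z\|\le(K+3)R .$$
The path through $z$ shows that $\delta(x,y)\le(2K+5)R=O(\Lambda)$.

Each trial thus succeeds with probability at least $p^2/8$, and all trials at scale $R$ fail with probability at most $N^{-10}$. A union bound over the ordered pairs completes the proof. ∎

### C.4 Greedy selection

We prove Lemma 9. The approximation argument adapts [MP03]. The estimates and the update analysis use ideas from [Coh97, Tho04].

#### C.4.1 The procedure

A *ball* is a pair $(x,r)$ with $x\in Y$ and $r\in\{r_0,2r_0,4r_0,\dots,R_{\max}\}$, where $r_0=R_{\min}/128$. Its point set is $B(x,r)=\{y:\delta(x,y)\le r\}$. One multi-source run of Dijkstra's algorithm gives, for all vertices, the $\delta$-distance to a given set and a nearest point of that set.

*Values.* For every power of two $W\in[1,2n^5]$, draw $\Theta(\log N)$ random subsets of $Y$, including each $y$ independently with probability $1-2^{-w_y/W}$. Such a subset misses a ball $B$ with probability $2^{-w(B)/W}$. This is at least $1/2$ if $W\ge w(B)$, and at most $1/4$ if $W\le w(B)/2$.

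For each ball, let $\widehat W$ be the least $W$ for which at least $3/8$ of the subsets miss it, or the largest $W$ if there is none. Define its *value* as $v(x,r)=2r^2\widehat W$. By Hoeffding's inequality, w.h.p. all balls satisfy
$$r^2w(B(x,r))\le v(x,r)\le4r^2w(B(x,r)).\tag{5}$$
On this event $v(x,r)\le v(x,2r)$. In any case there are only $O(\log N)$ distinct values.

*Chains.* For $r>r_0$, the *child* of $(x,r)$ is a fixed ball $(y,r/2)$ of largest value subject to $\delta(x,y)\le3r$. All children are found with one Dijkstra run for each radius and each value. Following children from $(x,r)$ down to radius $r_0$ gives its *chain*. The center of the last ball is the *endpoint*, which we precompute. Summing a geometric series shows that all centers in this chain are within $6r$ of $x$.

*Selection.* Start with $C=\emptyset$. A ball $(x,r)$ is *available* if $\delta(x,C)>72r$, where $\delta(x,\emptyset)=\infty$. In round $i=1,\dots,k$, choose uniformly among the available balls of largest value. Call its chain *chain $i$*, and add its endpoint $c_i$ to $C$. If no ball is available, stop. In that case $C=Y$, because $72r_0<R_{\min}$.

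#### C.4.2 Approximation guarantee

Assume that (5) holds and that all $k$ rounds take place. Fix $S$. For $s\in S$, let $(s,r_s)$ be the largest ball centered at $s$ that is available at the end, and let $a_s$ be its value. If there is no such ball, then $s\in C$ and we put $a_s=0$.

When $a_s>0$, we have $72r_s<R_{\max}$, so the ball $(s,2r_s)$ exists and is unavailable. Thus $\delta(s,C)\le144r_s$. A point $x$ served by $s$ then has $\delta(x,C)\le145\max(r_s,\delta(x,s))$. By (5),
$$\operatorname{cost}_\delta(Y,C)\le145^2\Big(\operatorname{cost}_\delta(Y,S)+\sum_{s\in S}a_s\Big).\tag{6}$$

Put $\lambda=\max_sa_s$. A ball that is available at the end was always available, so the first ball of every selected chain has value at least $\lambda$.

Call a ball $(x,r)$ of chain $i$ *crowded* if the first ball of some later chain has its center within $3r$ of $x$. Call it *covered* by $s\in S$ if $\delta(x,s)\le2r$.

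**Claim A.** *A crowded ball has a child of value at least $\lambda$. A ball of a selected chain that is covered by $s$, with $a_s>0$, has a child of value at least $a_s$.*

Let $(x,r)$ be the ball, in chain $i$. In either case there is a ball $(z,r')$ of at least the stated value that is available after round $i$ and has $\delta(x,z)\le3r$. Then $72r'<\delta(z,c_i)\le9r$, so $r'<r/8$. In particular $r>r_0$, and the child has value at least $v(z,r/2)\ge v(z,r')$.

**Claim B.** *If $(x,r)$ is an uncrowded ball of chain $i$, and $(y,r'')$ belongs to a later chain, then $\delta(x,y)>2r+2r''$.*

Suppose not, and let $(z,r')$ be the first ball of the later chain. Then $r''\le r'$ and $\delta(x,z)\le2r+8r'$. Availability gives $72r'<\delta(z,c_i)\le8r+8r'$, so $r'<r/8$. Hence $\delta(x,z)<3r$ and $(x,r)$ is crowded, a contradiction.

Let $B_i$ be the first ball of chain $i$ that is neither crowded nor covered. Let $v_i$ be its value, with $v_i=0$ if there is no such ball. By Claim B, the balls $B_i$ are disjoint. Every point of an uncovered ball of radius $r$ is more than $r$ away from $S$. So (5) gives
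$$\sum_iv_i\le4\operatorname{cost}_\delta(Y,S).\tag{7}$$

Call chain $i$ *deficient* if $v_i<\lambda$. In a deficient chain, $B_i$ is not the first ball. Let $B_i^-$ be its predecessor, or the last ball of the chain if $B_i$ does not exist. By Claim A, $B_i^-$ is not crowded. It is therefore covered by some $s(i)\in S$, and Claim A gives $a_{s(i)}\le v_i$. This includes the case of a last ball, which has no child and so forces $a_{s(i)}=0$.

By Claim B, the points $s(i)$ of different deficient chains are distinct. Since $|S|\le k$, the other points of $S$ can be matched to distinct non-deficient chains, each of which has $v_i\ge\lambda$. Thus $\sum_sa_s\le\sum_iv_i$. Together with (6) and (7), this proves the approximation guarantee.

#### C.4.3 Running time

Values and chains take $\widetilde O(1)$ Dijkstra runs. During selection we maintain the labels $\delta(y,C)$, computing all of them after the first round. In later rounds we run Dijkstra's algorithm from the new center and scan only the vertices whose label strictly decreases. This is correct because every vertex on a shortest path to an improved vertex also improves. When a label drops, we update the availability of the $O(\log N)$ balls at that vertex.

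A *phase* consists of the rounds that select balls of one value. The largest available value never increases, so there are $O(\log N)$ phases.

Fix a phase and a vertex $y$. Let $\mathcal Z$ be the set of available balls of this value whose endpoint is strictly closer to $y$ than $C$ is. This set only shrinks. The label of $y$ drops exactly when the selected ball lies in $\mathcal Z$. Conditioned on that event, the ball is uniform in $\mathcal Z$, and every ball whose endpoint is at least as far from $y$ leaves $\mathcal Z$.

So each drop at least halves $|\mathcal Z|$ in expectation, and the expected number of drops in the phase is $O(\log N)$. Each edge is therefore scanned $O(\log^2N)$ times in expectation. This proves Lemma 9. ∎

### C.5 Sampling

**Proof of Lemma 11.** Let $P$ range over the nonempty clusters of the assignment, with centers $c_P$. For $x\in P$, put $u_x=\|x-c_P\|^2$. Let $\bar u_P$ be the weighted mean of $u_x$ over $P$, and put $\tau_x=u_x+\bar u_P$. Then $\sum_xw_x\tau_x=2U$. Set $B=U/(2mk\ln n)$.

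We form $Y$ in two steps, adding the weights of a point that is chosen twice.

- From each $P$, draw an *anchor* in $\{x\in P:u_x\le2\bar u_P\}$ with probability proportional to weight, and give it weight $w(P)$. By Markov's inequality, this subset has weight at least $w(P)/2$.
- Keep each $x$ independently with probability $\theta_x=\min(1,\frac1n+16w_x\tau_x/B)$, and give it weight $w_x/\theta_x$. If $U=0$, use $\theta_x=1/n$.

The total weight is at most $(n+1)W$, and the expected size is at most $k+1+64mk\ln n$. The expected new weight of $x$ is at most $3w_x$, which proves item 1.

For item 2, fix $C$ and put $\Delta_P=\operatorname{dist}(c_P,C)$. Call $P$ *far* if $\Delta_P^2>8\bar u_P$, and *near* otherwise.

The anchor of a far cluster is at distance at least $\Delta_P-\sqrt{2\bar u_P}\ge\Delta_P/2$ from $C$. Moreover,
$$\operatorname{cost}(P,C)\le2w(P)(\bar u_P+\Delta_P^2)\le\tfrac94w(P)\Delta_P^2 .$$
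So a far cluster costs at most nine times as much as its anchor.

In a near cluster, $f_x:=\operatorname{dist}(x,C)^2\le2u_x+16\bar u_P\le16\tau_x$. If $U=0$, these points cost nothing and we take $Z=0$. Assume $U>0$. Points with $\theta_x=1$ are represented exactly.

Let $F(C)$ be the cost of the remaining points in near clusters. Let $\widehat F(C)$ be the sum of $w_xf_x/\theta_x$ over those of them that are kept. This is a sum of independent terms in $[0,B]$, and its mean is $F(C)$. Since $e^{-a}\le1-a/2$ on $[0,1]$,
$$\mathbf E\exp\big((F(C)-2\widehat F(C))/2B\big)\le1 .$$
Define $Z=\max_C(F(C)-2\widehat F(C))$, where $C$ ranges over at most $n^k$ sets. Jensen's inequality gives $\mathbf E[Z]\le2Bk\ln n=U/m$. Adding the contributions of the far clusters, the exactly represented points and the remaining points proves item 2. ∎

### C.6 Proof of main theorem

**Proof of Lemma 10.** The time bound follows from Lemma 5, Theorem 8 and Lemma 9. For the cost, assume $g>0$. By (2), the case $d>d_*$ follows from the case $d=d_*$. So fix $d\le d_*$ and a nonempty set $M$ with $|M|\le n$ and $\operatorname{ddim}(M)\le d$.

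By the Johnson–Lindenstrauss lemma, a suitably scaled Gaussian map $J$ into $O(\log N)$ dimensions satisfies w.h.p.
$$\|x-y\|\le\|Jx-Jy\|\le2\|x-y\|\qquad\text{for all }x,y\in Y\cup M .$$
Then $\operatorname{cost}(JY,JM)\le4\operatorname{cost}(Y,M)$. Applying the doubling condition twice gives $\operatorname{ddim}(JM)\le2d$.

Choosing the best data point in each optimal cluster gives a set $S\subseteq Y$ with $|S|\le k$ and $\operatorname{cost}(Y,S)\le2\operatorname{opt}_k(Y)$. Apply Theorem 8, with the set $JM$, to each point and its nearest point of $S$. Square the inequalities and add them with weights. Since $n^5R_{\min}^2\le g^2\le2\operatorname{opt}_k(Y)$, Lemma 9 gives w.h.p.
$$\operatorname{cost}_\delta(Y,C)\le O(1+d/\log T)\operatorname{opt}_k(Y)+O(\operatorname{cost}(Y,M)).\tag{8}$$

The constants in (8) do not depend on $K_1$. Apply (8) also with $d=d_*$ and with the optimal centers as $M$. If $K_1$ is large enough, then w.h.p.
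$$\operatorname{cost}_\delta(Y,C)\le O(\log k)\,N^7g^2<R_{\max}^2 .$$
All weights are at least one, so no distance $\delta(x,C)$ is truncated. Paths in $H$ are at least as long as the distances between their ends in $JY$. Hence $\|x-\sigma(x)\|\le\delta(x,C)$ for all $x$, and $U$ is at most the right side of (8).

On the failure event, which has probability $O(N^{-7})$, the crude assignment ensures $U\le2N^7\operatorname{opt}_k(Y)$. This adds $O(\operatorname{opt}_k(Y))$ to the expectation. Taking the infimum over $M$ finishes the proof. ∎

**Proof of Theorem 2.** We allow $X$ to be a weighted dataset of total weight at most $n^3$, and prove the time bound $\widetilde O(|X|D+kT)$.

By Lemma 10 and (2), the first step of Algorithm 3 takes expected time $\widetilde O(|X|D+k)$ and has $\mathbf E[U]=O(d_*)\operatorname{opt}_k(X)$. The sample $Y$ has expected size $\widetilde O(k)$ and size at most $|X|$. So the last step takes expected time $\widetilde O(|X|D+kT)$.

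Item 1 of Lemma 11, applied to the optimal centers and to each candidate set $M$, gives
$$\mathbf E[\operatorname{opt}_k(Y)]\le3\operatorname{opt}_k(X),\qquad\mathbf E[\nu_d(Y)]\le3\nu_d(X).$$
Item 2, together with Lemma 10 conditioned on $Y$, now gives
$$\mathbf E[\operatorname{cost}(X,C)]\le9\,\mathbf E[\operatorname{cost}(Y,C)]+\frac{\mathbf E[U]}{d_*}\le O\Big(1+\frac d{\log T}\Big)\operatorname{opt}_k(X)+O(\nu_d(X)).\qquad∎$$

**Proof of Corollary 3.** As in [BLK18], assign every point to the mean of $X$. This takes time $O(nD)$ and has cost $\operatorname{opt}_1(X)$. Lemma 11 gives, in time $O(nD)$, a dataset $Y$ of expected size $O(mk\log n)$ and total weight at most $n(n+1)\le n^3$. Run Algorithm 3 on $Y$, in expected time $\widetilde O(mkD+kT)$. The two items of Lemma 11 transfer its guarantee to $X$ as above, with the additional term $\operatorname{opt}_1(X)/m$. ∎

**Proof of Corollary 4.** For $k=2$, Theorem 2 and (2) already give a constant ratio. Let $k\ge3$. By (2), we may assume $d\le d_*\le k$.

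Run Seed$(X,\lceil k/2\rceil,2)$, obtaining centers $C_1$ and an assignment $\sigma$ of cost $U$. If $U=0$, return $C_1$. Otherwise put $u_x=\|x-\sigma(x)\|^2$, and form $C$ by adding $k'=\lfloor k/2\rfloor$ independent samples from the distribution $u_x/U$. The expected time is $\widetilde O(nD)$. Lemma 10 and the two hypotheses give
$$\mathbf E[U]=O(\Gamma d)\operatorname{opt}_k(X).$$

We analyze the samples as one round of oversampling, following [BLK17]. We use Lemma 3.2 of [AV07]: if $y$ is drawn from a finite set $P$ with probability proportional to $\operatorname{dist}(y,C_1)^2$, then $\mathbf E[\operatorname{cost}(P,C_1\cup\{y\})]\le8\operatorname{opt}_1(P)$.

Condition on $C_1$ and $\sigma$. For the analysis only, mark each sample $x$ with probability $\operatorname{dist}(x,C_1)^2/u_x\le1$. Let $P$ be a cluster of an optimal solution with $j$ centers, and put $a=\operatorname{cost}(P,C_1)$. A sample is a marked point of $P$ with probability $a/U$. The first such sample, if it exists, has the distribution in the lemma of [AV07]. So the expected final cost of $P$ is at most
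$$8\operatorname{opt}_1(P)+ae^{-k'a/U}\le8\operatorname{opt}_1(P)+U/k'.$$
Summing over the clusters and removing the conditioning,
$$\mathbf E[\operatorname{cost}(X,C)]\le8\operatorname{opt}_j(X)+\frac j{k'}\,\mathbf E[U].$$
Take $\lambda=d^{1/(1+\varepsilon)}$ and $j=\lceil k/\lambda\rceil$. Then $k/j\le\lambda$ and $j/k'\le6/\lambda$. The right side is therefore
$$O\big(\Gamma(\lambda^\varepsilon+d/\lambda)\big)\operatorname{opt}_k(X)=O\big(\Gamma d^{\varepsilon/(1+\varepsilon)}\big)\operatorname{opt}_k(X).\qquad∎$$
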